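# Fitted Occupancy-Ratio Evaluation without Discounting: The Minimax Horizon Is $\min\{(1-\gamma)^{-1},t_{\rm mix}^2\}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fitted occupancy-ratio evaluation (FORE), introduced by van der Laan and Kallus, learns off-policy weights from a class that only has to approximate the true weights. Its finite-sample bound grows as $(1-\gamma)^{-2}$ in the discount factor and gives nothing for average reward. We prove that the same algorithm satisfies a bound in which the horizon enters only through $\min\{(1-\gamma)^{-1},t_{\rm mix}^2\}$, where $t_{\rm mix}$ is the mixing time of the target policy. The bound holds for every $\gamma\in[0,1]$, needs no smoothing or lower-tail condition, and has a statistical term that is nearly linear in the largest weight. A lower bound shows that this horizon factor is optimal for both the statistical and the approximation error. In particular, the mixing time must be squared. The method also gives a selection rule for finite classes with the same horizon factor, and an estimator of the clipped occupancy ratio that needs no coverage classifier.

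## 1 Introduction

An occupancy ratio reweights offline data so that sample averages describe a target policy. Guarantees for estimating it have usually required a critic class rich enough to detect every violation of the adjoint Bellman equation (Uehara et al., 2021). Van der Laan and Kallus (2026a) removed this requirement. Their algorithm, FORE, alternates an adjoint Bellman step with a Kullback–Leibler (KL) projection onto a convex class of log-ratios. Their main theorem (Theorem 4.2) bounds the KL error after $K$ iterations by a multiple of

$$
\Big(\frac{1+\gamma}{2}\Big)^K D(1\|\omega_\star)+\frac{\varepsilon_{\rm KL}}{1-\gamma}+\frac{\log^2(en)}{(1-\gamma)^2}\Big\{\mathfrak r_{n,\rm fit}^2+\frac{\log(1/\delta)}{n}\Big\}. \tag{1}
$$

Here $\omega_\star$ is the true ratio, $\varepsilon_{\rm KL}$ is the approximation error of the class, and $\mathfrak r_{n,\rm fit}$ is a critical radius.

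Discounting is the only source of stability in (1), so all three terms deteriorate as $\gamma\to1$, even when the target chain mixes quickly. For $\gamma=1$, Appendix G of that paper gives a population result under strict KL contraction in a single step. This condition can fail in rapidly mixing chains with deterministic transitions.

We show that FORE adapts to multi-step mixing, although it sees only one-step transitions and projects after every step. Each iteration lowers the KL error by an energy that compares consecutive iterates along a target transition. This energy dominates the variance of the sampling noise in that iteration. Summed over a mixing time, it also dominates the error itself.

**Contributions.**

1. We replace both horizon factors in (1) by an effective horizon $H_{\rm eff}\le\min\{(1-\gamma)^{-1},2t_{\rm mix}^2\}$, for the unchanged algorithm and under fewer conditions (Theorem 3.1). The case $\gamma=1$ is included.
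2. We prove that no estimator has a better dependence on $\gamma$ and $t_{\rm mix}$ (Theorem 3.3). For realizable log-linear classes, FORE is minimax optimal in horizon, weight size, dimension and sample size, up to logarithmic factors.
3. We obtain the same horizon factor for policy values and for selection among finitely many candidates (Section 4).
4. When coverage fails, we estimate the clipped occupancy ratio at the fast rate without a classifier or a margin condition (Theorem 5.1).

### 1.1 Related Work

**Ratio estimation under realizability.** The algorithm, and the use of KL projection in place of completeness, are due to van der Laan and Kallus (2026a). The same authors (2026b) apply FORE to monotone corrections of an initial estimate. Van der Laan, Syrgkanis and Kallus (2026) select among finitely many ratios by using pairwise log-ratios as critics, and we use the same test functions. The finite-sample results in these papers concern $\gamma<1$.

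**Undiscounted evaluation and Dirichlet forms.** Liu et al. (2018) and Zhang et al. (2020) estimate stationary ratios by minimax objectives. Wen et al. (2020) propose a variational power method. In on-policy temporal-difference learning, Ollivier (2018) and Liu and Olshevsky (2021) identified a Dirichlet form as a source of stability that survives as $\gamma\to1$. Lamperski (2026) bounds the corresponding spectral gap for nonreversible chains. Our energy is an entropic version of this form, evaluated on two consecutive iterates.

**Lower bounds.** Adding a direction variable to a random walk can reduce its mixing time by a square root (Chen et al., 1999; Diaconis et al., 2000). Our construction hides such a variable from the learner. Hiding structure in a state space too large for repeated observations is an established device (Mou et al., 2020; Foster et al., 2021).

## 2 Setup and Effective Horizon

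### 2.1 Target occupancy and offline data

Let $\mathcal X$ be the state–action space and $P_\pi$ the Markov kernel on $\mathcal X$ induced by the target policy. Let $d_0$ be the initial law and $\nu$ the offline law. For $\gamma\in[0,1]$, define the restart kernel

$$
P_\gamma(x,\cdot)=(1-\gamma)d_0+\gamma P_\pi(x,\cdot),
$$

and let $d_\star$ be an invariant probability law of $P_\gamma$. For $\gamma<1$, this is the normalized discounted occupancy. For $\gamma=1$, it is a stationary law of the target chain, which we assume exists. Writing $\mu(u)=\int u\,d\mu$, the policy value is $V_\pi(r)=d_\star(r)$. When $d_\star\ll\nu$, we denote its density by $\omega_\star$.

We observe $n$ independent pairs $(X_i,X_i^+)$ with $X_i\sim\nu$ and $X_i^+\sim P_\pi(X_i,\cdot)$, together with an independent i.i.d. sample $X_1^0,\dots,X_n^0$ from $d_0$. The two empirical averages are $P_n$ and $P_{n,0}$. The symbol $E_\nu$ denotes expectation over $(X,X^+)$.

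We identify a weight $\omega\ge0$ with the measure $\omega\nu$. The squared Hellinger distance and the generalized KL divergence are

$$
\mathrm{He}^2(p,q)=\int(\sqrt{dp}-\sqrt{dq})^2,\qquad D(\omega\|v)=E_\nu\Big[\omega\log\frac{\omega}{v}-\omega+v\Big].
$$

Throughout, $c$ and $C$ are positive universal constants that may change between lines. Function classes are pointwise separable, so that suprema are measurable.

### 2.2 Mixing of the target chain

Let $(Y_j)$ be the stationary chain with kernel $P_\gamma$ and marginal $d_\star$. Its maximal correlation $\rho_m$ is the least $\rho\ge0$ such that

$$
\operatorname{Cov}\{a(Y_0),b(Y_m)\}\le\rho\,\{\operatorname{Var}a(Y_0)\operatorname{Var}b(Y_m)\}^{1/2}
$$

for all bounded $a,b$. Define

$$
H_{\rm eff}=\min_{m\ge1}\frac{m^2}{1-\rho_m^2}. \tag{2}
$$

With $m$ in place of $m^2$, this would be the inverse of the pseudo-spectral gap of Paulin (2015). Let $t_{\rm mix}$ be the least $m\ge1$ with $\sup_{x,x'}\|P_\pi^m(x,\cdot)-P_\pi^m(x',\cdot)\|_{\rm TV}\le1/2$, or $\infty$ if there is none.

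**Lemma 2.1 (Size of the effective horizon).** For every $\gamma\in[0,1]$,
$$
1\le H_{\rm eff}\le\min\{(1-\gamma)^{-1},\,2t_{\rm mix}^2\}.
$$

If $P_\gamma$ is reversible, taking $m=1$ also bounds $H_{\rm eff}$ by the inverse absolute spectral gap.

### 2.3 The FORE recursion

For a class $\mathcal H$ of log-ratios, put $\omega_h=e^h/E_\nu e^h$ and $\mathcal W=\{\omega_h:h\in\mathcal H\}$. FORE starts at $\widehat\omega^{(0)}=1$ and computes

$$
\begin{aligned}
\widehat h_{k+1}&\in\operatorname*{arg\,min}_{h\in\mathcal H}\Big\{\log P_ne^{h(X)}-(1-\gamma)P_{n,0}h-\gamma P_n[\widehat\omega^{(k)}(X)h(X^+)]\Big\},\\
\widehat\omega^{(k+1)}&=e^{\widehat h_{k+1}}\big/P_ne^{\widehat h_{k+1}(X)}.
\end{aligned}\tag{3}
$$

This is Algorithm 1 of van der Laan and Kallus (2026a). As they do, we analyze exact minimizers and reuse the data at every iteration.

## 3 Discount-free Guarantees for FORE

### 3.1 Finite-sample upper bounds

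Adding a constant to $h$ does not affect (3), so in the analysis we take $E_\nu h=0$ for all $h\in\mathcal H$. We impose one condition.

**(C)** *Bounded convex class.* The class $\mathcal H$ is convex and contains $0$, and $|h(x)|\le R$ for all $h\in\mathcal H$ and $x\in\mathcal X$.

Set $L=1+R$ and $B=\sup_{\omega\in\mathcal W}\|\omega\|_\infty\in[1,e^R]$. The approximation errors are

$$
\varepsilon_{\rm He}=\inf_{v\in\mathcal W}\mathrm{He}^2(v,d_\star),\qquad \varepsilon_{\rm KL}=\inf_{v\in\mathcal W}D(v\|\omega_\star)\ge\varepsilon_{\rm He}.
$$

For i.i.d. $Z_i\sim Q$ and independent random signs $\epsilon_i$, let

$$
\mathcal R_n(r;Q)=E\sup\Big\{\Big|\frac1n\sum_{i=1}^n\epsilon_ig(Z_i)\Big|:\ g\in\mathcal H-\mathcal H,\ \|g\|_{L^2(Q)}\le r\Big\}.
$$

The critical radius and the statistical rate are

$$
\begin{aligned}
\mathfrak r_n&=n^{-1/2}\vee\inf\Big\{r>0:\max_{Q\in\{\nu,\nu P_\pi,d_0\}}\mathcal R_n(r;Q)\le r^2\Big\},\\
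a_n&=\mathfrak r_n^2\log(en)+\log(1/\delta)/n.
\end{aligned}\tag{4}
$$

**Theorem 3.1 (Fitted FORE at the effective horizon).** Let $\gamma\in[0,1]$ and $\delta\in(0,1)$. Assume Condition (C), $H_{\rm eff}<\infty$, and $BL^2a_n\le c$. Put $\kappa=\min\{\gamma,e^{-c/(LH_{\rm eff})}\}$. With probability at least $1-\delta$, simultaneously for all $K\ge0$,

$$
\mathrm{He}^2(\widehat\omega^{(K)},d_\star)\le CL\Big[\kappa^K\,\mathrm{He}^2(1,d_\star)+H_{\rm eff}\big(e^{3R}\varepsilon_{\rm He}+BL^2a_n\big)\Big]. \tag{5}
$$

If $d_\star\ll\nu$, the same bound holds for $D(\widehat\omega^{(K)}\|\omega_\star)$ with $\varepsilon_{\rm KL}$ in place of $\varepsilon_{\rm He}$.

*Proof sketch in the realizable population case.* Put $f_k=\omega^{(k)}/\omega_\star$ and $\psi(t)=e^t-1-t$. Optimality of the projection in the direction of $\log\omega_\star$, together with invariance of $d_\star$, gives

$$
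D(\omega^{(k+1)}\|\omega_\star)+E\Big[f_k(Y_0)\,\psi\Big(\log\frac{f_{k+1}(Y_1)}{f_k(Y_0)}\Big)\Big]\le D(\omega^{(k)}\|\omega_\star). \tag{6}
$$

The expectation is at least $E\{\sqrt{f_{k+1}(Y_1)}-\sqrt{f_k(Y_0)}\}^2$. If it stays small for $m$ iterations, then $\sqrt{f_{k+m}(Y_m)}$ is close to $\sqrt{f_k(Y_0)}$. When $Y_0$ and $Y_m$ are weakly correlated, this forces $f_k$ to be nearly constant, and hence close to one. Appendix B gives the full proof. ∎

**Comparison with (1).** We have $\kappa\le\gamma$ and $\mathrm{He}^2(1,d_\star)\le D(1\|\omega_\star)$. Also $\mathfrak r_n\le\mathfrak r_{n,\rm fit}$, because the classes defining $\mathfrak r_{n,\rm fit}$ contain those in (4). Thus Theorem 3.1 implies (1), and it replaces $(1-\gamma)^{-2}$ by $(1-\gamma)^{-1}$ even without mixing.

Two differences in the hypotheses cost nothing. Under the coverage condition of van der Laan and Kallus, their almost-everywhere bound on $h$ becomes a pointwise bound after modification on a null set. When $BL^2a_n>c$, bound (1) follows directly from $e^{-2R}\le\widehat\omega^{(K)}\le e^{2R}$ and (13) below.

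**Conditions and constants.** Bound (5) uses none of their Conditions (A1), (A3), (A5) and (A6), which require one-step coverage, positivity and finite entropy, subexponential smoothing, and a lower-tail margin. Any uncovered target mass is charged to $\varepsilon_{\rm He}$. The statistical coefficient in (1) is an unspecified polynomial in $e^R$ and the smoothing constants. Here it is $B(1+R)^3$.

**Rates for specific classes.** If $\mathcal H$ lies in a $p$-dimensional linear space, Cauchy–Schwarz gives $\mathcal R_n(r;Q)\le r\sqrt{p/n}$. Under realizability, $K\ge CLH_{\rm eff}\log(en)$ iterations then give

$$
D(\widehat\omega^{(K)}\|\omega_\star)\le CL^3\min\Big\{\frac1{1-\gamma},t_{\rm mix}^2\Big\}\frac{B\{p\log(en)+\log(1/\delta)\}}{n}.
$$

The algorithm does not need to know $t_{\rm mix}$, because (5) holds for all $K$ at once.

**Slow mixing.** Geometric mixing is not needed for consistency. Let $\alpha_m$ be the supremum of $\operatorname{Cov}\{a(Y_0),b(Y_m)\}$ over $[0,1]$-valued $a$ and $b$.

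**Proposition 3.2 (Arbitrary mixing rates).** Assume Condition (C) and $BL^2a_n\le c$. With probability at least $1-\delta$, for all $K\ge0$ and $m\ge1$,

$$
\mathrm{He}^2(\widehat\omega^{(K)},d_\star)\le CL\Big[e^{-cK/(Lm^2)}+m^2\big(e^{3R}\varepsilon_{\rm He}+BL^2a_n\big)+e^{3R}\alpha_m\Big].
$$

### 3.2 Minimax lower bound

**Theorem 3.3 (The squared mixing time is necessary).** Let $\gamma\in[0,1]$ and $T\ge1$ satisfy $\bar H:=\min\{(1-\gamma)^{-1},T^2\}\ge256$. Fix $\bar B\ge4$, $\varepsilon\ge0$, and integers $n,p\ge1$. There exist $\mathcal X$, $\nu$, $d_0$, a class $\mathcal H$ satisfying (C), and a family of kernels $P_\pi$ with the following properties.

1. The class lies in a linear space of dimension $p+1$, with $B\le\bar B$ and $R\le2+\log\bar B$.
2. Every kernel in the family has $t_{\rm mix}\le T$ and $\varepsilon_{\rm KL}\le\varepsilon$.
3. For every estimator $\widehat\omega\ge0$, even one that knows $\nu$ and $d_0$, some kernel in the family gives
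$$
\mathrm{He}^2(\widehat\omega,d_\star)\ge c\min\Big\{1,\ \bar H\Big(\varepsilon+\frac{\bar Bp}{n}\Big)\Big\}
$$
with probability at least $1/8$.

When $p=1$, there is a known reward $r:\mathcal X\to[0,1]$ for which the same lower bound holds for the squared error of every estimator of $V_\pi(r)$.

**Horizon dependence.** The statistical terms of Theorems 3.1 and 3.3 agree up to powers of $\log n$ and $\log\bar B$. For fixed $\bar B$, the approximation terms agree up to a constant. Mixing therefore improves the minimax rate exactly when $t_{\rm mix}\ll(1-\gamma)^{-1/2}$.

The square is a cost of modeling only the ratio. To see this, take $\gamma=1$ and $\omega_\star\le B$, and let $Q=\sum_{t\ge0}P_\pi^t(r-V_\pi(r))$. Then $\|Q\|_\infty\le2t_{\rm mix}$, and stationarity gives

$$
E\operatorname{Var}\{Q(Y_1)\mid Y_0\}=d_\star\big(Q^2-(Q-r+V_\pi(r))^2\big)\le4t_{\rm mix}.
$$

The doubly robust estimator $P_n[\omega_\star(X)\{r(X)+Q(X^+)-Q(X)\}]$ thus has variance at most $4Bt_{\rm mix}/n$. With a ratio class alone, the worst-case squared error is at least of order $\min\{1,Bt_{\rm mix}^2/n\}$.

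## 4 Applications to Value Estimation and Model Selection

### 4.1 Reward reweighting

**Corollary 4.1 (Policy-value bound).** Assume the conditions of Theorem 3.1 and fix a reward with $|r|\le1$. With probability at least $1-\delta$, the squared error $\{P_n(\widehat\omega^{(K)}r)-V_\pi(r)\}^2$ is at most a universal multiple of the right side of (5).

For $\gamma=1$, this is a finite-sample guarantee for average reward with no value class or critic class.

### 4.2 Selection without convexity

Let $\mathcal H=\{h_1,\dots,h_M\}$ consist of $M\ge2$ centered functions bounded by $R$. Define $L$, $B$ and $\varepsilon_{\rm He}$ as before, and put $\widehat\omega_a=e^{h_a}/P_ne^{h_a}$. We use the tournament of van der Laan, Syrgkanis and Kallus (2026) with a different penalty. Theirs is a Hellinger penalty proportional to $1-\gamma$, which vanishes at $\gamma=1$. Ours is a quadratic version of the energy in (6).

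Independently for each $i$, let $\widetilde X_i$ equal $X_i^+$ with probability $\gamma$ and $X_i^0$ otherwise. With $t_{ab}(x,y)=(h_a-h_b)(y)-(h_a-h_b)(x)$, define

$$
S_{ab}=-\frac1n\sum_{i=1}^n\widehat\omega_a(X_i)\Big(t_{ab}+\frac{t_{ab}^2}{8L}\Big)(X_i,\widetilde X_i),\qquad \widehat a\in\operatorname*{arg\,min}_a\max_bS_{ab}. \tag{7}
$$

**Theorem 4.2 (Selection at the effective horizon).** Let $\gamma\in[0,1]$, and suppose that $b_n:=BL\log(M/\delta)/n\le c$. With probability at least $1-\delta$,
$$
\mathrm{He}^2(\widehat\omega_{\widehat a},d_\star)\le CH_{\rm eff}\,(e^{3R}\varepsilon_{\rm He}+b_n).
$$

## 5 Clipped FORE without a Coverage Classifier

If much of $d_\star$ is uncovered, then $\varepsilon_{\rm He}$ is large and a different target is needed. Fix $\gamma<1$ and $0<\tau_\ell\le1\le\tau_u<\infty$. Following Huang et al. (2023), van der Laan and Kallus (2026a, Section 6) define the clipped ratio as the unique nonnegative solution of

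$$
\omega_\tau=\tau_u\wedge\frac{d\{(1-\gamma)d_0+\gamma(\omega_\tau\nu)P_\pi\}_{\rm ac}}{d\nu},
$$

where "ac" denotes the part that is absolutely continuous with respect to $\nu$. The discarded mass is the nonnegative measure

$$
\sigma=(1-\gamma)d_0+\gamma(\omega_\tau\nu)P_\pi-\omega_\tau\nu.
$$

Iterating this identity gives $\omega_\tau\nu\le d_\star$. Hence $E_\nu(\omega_\tau r)$ is a lower bound on the value of any nonnegative reward.

Their estimator fits a classifier at every iteration to decide which mass to discard. We show that the upper bound on the ratio class already does this. Let $\mathcal H$ be convex and contain $0$, with $\log\tau_\ell\le h\le\log\tau_u$ everywhere. Starting from $\widehat\omega^{(0)}=1$, set $\widehat\omega^{(k+1)}=e^{\widehat h_{k+1}}$, where

$$
\widehat h_{k+1}\in\operatorname*{arg\,min}_{h\in\mathcal H}\Big\{P_ne^{h(X)}-(1-\gamma)P_{n,0}h-\gamma P_n[\widehat\omega^{(k)}(X)h(X^+)]\Big\}. \tag{8}
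$$

Put $L=1+\log(\tau_u/\tau_\ell)$, compute $a_n$ from (4) without centering, and define

$$
\varepsilon_\tau=\inf_{h\in\mathcal H}\big\{\mathrm{He}^2(e^h,\omega_\tau)+\sigma(1-e^h/\tau_u)\big\}.
$$

**Theorem 5.1 (Fitted clipped FORE).** For arbitrary $P_\pi$, $d_0$ and $\nu$, with probability at least $1-\delta$, for all $K\ge0$,

$$
\mathrm{He}^2(\widehat\omega^{(K)},\omega_\tau)\le CL\gamma^K+\frac{C}{1-\gamma}\Big\{\frac{\tau_u}{\tau_\ell}\varepsilon_\tau+\tau_uL^2a_n\Big\}.
$$

**Bound terms.** The absolutely continuous part of $\sigma$ lives where $\omega_\tau=\tau_u$. Set $\omega_\tau=\tau_u$ also on a $\nu$-null set carrying the singular part. If the class realizes this single function, then $\varepsilon_\tau=0$.

Theorem 6.3 of van der Laan and Kallus (2026a) instead asks a classifier class to approximate the retention rule of every candidate ratio. It also needs a margin condition. With margin exponent $\alpha$ and classes of finite VC dimension, their squared error has order $(1-\gamma)^{-2}n^{-(\alpha+1)/(\alpha+2)}$. Theorem 5.1 gives $(1-\gamma)^{-1}n^{-1}$ for the clipped target, up to logarithms. The two approximation conditions are not nested, because $\varepsilon_\tau$ also constrains the class off the support of $\nu$.

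## 6 Conclusion

FORE is stabilized by mixing as well as by discounting, and it uses whichever is stronger without tuning. Its horizon factor $\min\{(1-\gamma)^{-1},t_{\rm mix}^2\}$ cannot be improved when only the occupancy ratio is modeled.

**Limitations.** We assume independent transitions, bounded log-ratios and exact minimization. The fitted recursions need a convex class. We do not claim that the logarithmic factors, or the factor $e^{3R}$ on the approximation error, are optimal. The hard instances in Theorem 3.3 depend on $n$, so better asymptotic rates remain possible for a fixed finite MDP.

---

Appendix A collects the technical tools. Appendix B proves the upper bounds of Section 3, Appendix C proves the lower bound, and Appendix D proves the results of Sections 4 and 5.

## A Technical tools

### A.1 Divergence inequalities

For $\psi(t)=e^t-1-t$,

$$
(e^{t/2}-1)^2\le\psi(t)\le C(1+|t|)(e^{t/2}-1)^2,\qquad t^2\le(2+|t|)\psi(t). \tag{9}
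$$

In the first inequality, the difference of the two sides is $2\psi(t/2)$. In the second, their quotient is continuous and has finite limits at $0$ and $\pm\infty$. The third is clear for $t\ge0$. For $t=-s$ it reads $(2+s)e^{-s}-2+s\ge0$, whose left side vanishes at zero and is nondecreasing.

Since $D(\omega\|v)=E_\nu[\omega\psi(\log(v/\omega))]$, it follows that

$$
\mathrm{He}^2(\omega,v)\le D(\omega\|v)\le C(1+\|\log(\omega/v)\|_\infty)\,\mathrm{He}^2(\omega,v). \tag{10}
$$

Nonnegative numbers satisfy $p-q=2\sqrt p(\sqrt p-\sqrt q)-(\sqrt p-\sqrt q)^2$ and $q\le2p+2(\sqrt p-\sqrt q)^2$. For finite measures $p,q$ and bounded $u$, these give

$$
|p(u)-q(u)|\le2\,\mathrm{He}(p,q)\sqrt{p(u^2)}+\|u\|_\infty\mathrm{He}^2(p,q), \tag{11}
$$

$$
q(u^2)\le2p(u^2)+2\|u\|_\infty^2\mathrm{He}^2(p,q). \tag{12}
$$

For a Markov kernel $P$, the joint measures satisfy $\mathrm{He}(p\otimes P,q\otimes P)=\mathrm{He}(p,q)$.

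Finally, if $F\ge1$ and $\omega\le Fv$, then

$$
D(\omega\|w)\le2D(\omega\|v)+4F\,D(v\|w). \tag{13}
$$

To see this, assume the right side is finite and put $f=\omega/v$ and $s=\log(w/v)$. Then $D(\omega\|w)=D(\omega\|v)+D(v\|w)-E_\nu[vs(f-1)]$. By (9), $|s|\le\sqrt{2\psi(s)}+\psi(s)$. Also $|f-1|\le\min\{F,2\sqrt F|\sqrt f-1|\}$. Hence $|s(f-1)|\le(\sqrt f-1)^2+3F\psi(s)$, and (10) gives (13).

### A.2 Proof of Lemma 2.1

The lower bound is immediate. For the upper bound, we use the classical comparison between maximal correlation and total-variation contraction (Cohen et al., 1993), whose proof we include.

Let $\lambda_m=\sup_{x,x'}\|P_\gamma^m(x,\cdot)-P_\gamma^m(x',\cdot)\|_{\rm TV}$, and let $A=P_\gamma^m$ act on the mean-zero functions in $L^2(d_\star)$. Then $\rho_m=\|A\|$. The operator $A$ multiplies the oscillation of a bounded function by at most $\lambda_m$. Its adjoint is a conditional expectation and does not increase oscillation. For bounded mean-zero $b$ of unit norm, Jensen's inequality for the spectral measure of $A^*A$ gives

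$$
\|Ab\|^{2j}\le\langle b,(A^*A)^jb\rangle\le\lambda_m^j\operatorname{osc}(b).
$$

Letting $j\to\infty$ and using density of bounded functions yields $\rho_m^2\le\lambda_m$.

The measure $P_\gamma^m(x,\cdot)-\gamma^mP_\pi^m(x,\cdot)$ does not depend on $x$. Thus $\lambda_1\le\gamma$ and $\lambda_{t_{\rm mix}}\le1/2$. Take these two values of $m$ in (2). ∎

### A.3 A uniform Bernstein inequality

In this subsection, $\mathcal H$ is convex and $\|h\|_\infty\le L$ for some $L\ge1$. Write $\overline{\mathcal H}=\{h+s:h\in\mathcal H,\ |s|\le L\}$, and let $Q$ be any of $\nu$, $\nu P_\pi$, $d_0$. Since $\mathcal H-\mathcal H$ is star-shaped, $\mathcal R_n(r;Q)/r$ is nonincreasing in $r$. Therefore

$$
\mathcal R_n(r;Q)\le r\,\mathfrak r_n\qquad\text{for }r>\mathfrak r_n. \tag{14}
$$

The next lemma is a Sudakov-type bound. Its passage from local to global entropy is standard (Yang and Barron, 1999).

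**Lemma A.1 (Entropy at the critical radius).** With $r=128L\mathfrak r_n$, the class $\mathcal H$ has an $r$-net in $L^2(Q)$, contained in $\mathcal H$, of log-cardinality at most $Cn\mathfrak r_n^2\log(en)$.

*Proof.* Let $g_1,\dots,g_M\in\mathcal H-\mathcal H$ have norms at most $r$ and pairwise distances greater than $r/2$. Put $b=2L$. Under hypothesis $j$, observe $n$ copies of $(Z,S)$, where $Z\sim Q$, $S\in\{-1,1\}$ and $E(S\mid Z)=g_j(Z)/b$. Estimate $j$ by maximizing $P_n(Sg_l)-\|g_l\|^2/(2b)$ over $l$.

The expectation of this criterion at $j$ exceeds that at $l\ne j$ by $\|g_j-g_l\|^2/(2b)>r^2/(8b)$. By symmetrization and (14), its largest absolute deviation has expectation at most $2r\mathfrak r_n$. Markov's inequality bounds the error probability by $32b\mathfrak r_n/r=1/2$. Each hypothesis has KL divergence at most $nr^2/b^2$ from the model with fair signs. Fano's inequality then gives $\frac12\log M\le nr^2/b^2+\log2\le Cn\mathfrak r_n^2$.

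Now fix $s\ge r$ and $h_0\in\mathcal H$. The map $h\mapsto(r/s)(h-h_0)$ sends any $s/2$-separated subset of the $s$-ball about $h_0$ in $\mathcal H$ to a family of the kind just considered. That ball is therefore covered by $\exp(Cn\mathfrak r_n^2)$ balls of radius $s/2$ with centers in $\mathcal H$. Starting from $s=2L$, at most $C\log(en)$ halvings reach radius $r$. ∎

We use two published inequalities.

- *Vector contraction* (Maurer, 2016). If $\varphi_i:\mathbb R^2\to\mathbb R$ are $A$-Lipschitz and $\mathcal T\subset(\mathbb R^2)^n$, then
$$
E\sup_{t\in\mathcal T}\sum_i\epsilon_i\varphi_i(t_i)\le\sqrt2A\,E\sup_{t\in\mathcal T}\sum_{i,j}\epsilon_{ij}t_{ij}.
$$
- *Concentration* (Bousquet, 2002). Let $S=\sup_u|P_nu-Eu|$ over a class with $|u|\le b$ and $Eu^2\le w$. Then $S\le C\{ES+\sqrt{wx/n}+bx/n\}$ with probability at least $1-e^{-x}$.

**Lemma A.2 (Uniform deviations).** Let the data be i.i.d. copies of $Z=(U,U')$, where each coordinate has one of the laws $\nu$, $\nu P_\pi$, $d_0$. Let $\varphi(z,s,t)$ be bounded by $A$ and $A$-Lipschitz in $(s,t)$. With probability at least $1-\delta$, every $u=\varphi(Z,\ell(U),\ell'(U'))$ with $\ell,\ell'\in\overline{\mathcal H}$ satisfies

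$$
|P_nu-Eu|\le C\big\{\sqrt{a_nEu^2}+ALa_n\big\}.
$$

*Proof.* Take $r$ as in Lemma A.1 and a grid of mesh $r$ on $[-L,L]$. Under each coordinate law $Q$, the class $\overline{\mathcal H}$ is covered by $\exp\{Cn\mathfrak r_n^2\log(en)\}$ translates of

$$
\{g+s:\ g\in\mathcal H-\mathcal H,\ \|g\|_{L^2(Q)}\le r,\ |s|\le r\}.
$$

By (14), this set has Rademacher average at most $2r\mathfrak r_n$.

Fix one translate for each coordinate, and let $u_0$ correspond to the two centers. Within this pair of translates, $E(u-u_0)^2\le CA^2r^2$. Symmetrization and vector contraction, applied to $\pm\varphi$, give $E\sup|(P_n-E)(u-u_0)|\le CAr\mathfrak r_n$.

Apply Bousquet's inequality to these differences and Bernstein's inequality to $u_0$. Taking $x=Cna_n$ permits a union bound over all pairs of translates. The result is

$$
|P_nu-Eu|\le C\big\{\sqrt{a_nEu_0^2}+Ar\mathfrak r_n+Ar\sqrt{a_n}+Aa_n\big\}.
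$$

It remains to use $\sqrt{Eu_0^2}\le\sqrt{Eu^2}+CAr$ and $r\le128L\sqrt{a_n}$. ∎

Because $a_n\ge1/n$, dividing $\delta$ among a bounded number of applications changes only $C$.

## B Proofs for the fitted recursion

### B.1 The energy inequality

We work in a setting that covers both (3) and (8). Let $\mathcal H$ be as in Section A.3. Fix $B,F\ge1$, a deterministic $v$ with $\log v\in\overline{\mathcal H}$, and finite nonnegative measures $\mu,\sigma$ satisfying

$$
\mu+\sigma=(1-\gamma)d_0+\gamma\mu P_\pi. \tag{15}
$$

For a sequence $(\omega_k)$, put $f_k=\omega_k/v$ and $g_k=\log f_k$. Call the sequence *admissible* if, for all $k$, we have $\log\omega_k\in\overline{\mathcal H}$, $\omega_k\le\min\{2B,Fv\}$, and

$$
P_n[\omega_{k+1}g_{k+1}]\le(1-\gamma)P_{n,0}g_{k+1}+\gamma P_n[\omega_k(X)g_{k+1}(X^+)]. \tag{16}
$$

With $t_k=g_{k+1}(X^+)-g_k(X)$, define

$$
D_k=D(\omega_k\|v),\qquad \mathcal E_k=E_\nu[\omega_k(X)\psi(t_k)],\qquad \mathcal I_k=d_0(\psi(g_k)),
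$$

$$
\Phi_k=P_n[\omega_kg_k]-\mu(f_k-1),\qquad \Delta=F\,\mathrm{He}^2(v,\mu)+BL^2a_n.
$$

We track $\Phi_k$ because it absorbs the part of the sampling noise that cancels between iterations.

**Lemma B.1 (Empirical energy inequality).** With probability at least $1-\delta$, every admissible sequence satisfies, for all $k$,

$$
|\Phi_k-D_k|\le\tfrac12D_k+C\Delta, \tag{17}
$$

$$
\Phi_{k+1}\le\gamma\Phi_k-\tfrac12\{\gamma\mathcal E_k+(1-\gamma)\mathcal I_{k+1}\}+\sigma(f_{k+1}-1)+C\Delta. \tag{18}
$$

*Proof.* We have $|g_k|\le4L$ and $|t_k|\le8L$. By (9),

$$
E_\nu(\omega_kg_k)^2\le CBL\,D_k,\qquad E_\nu(\omega_kt_k)^2\le CBL\,\mathcal E_k,\qquad d_0(g_k^2)\le CL\,\mathcal I_k.
$$

Each of $\omega_kg_k$, $\omega_kt_k$ and $g_k$ has the form in Lemma A.2 with $A=CBL$. Indeed, $v$ is fixed, and the arguments $\log\omega_k$ and $\log\omega_{k+1}$ can be truncated to $[-2L,\min\{2L,\log(2B)\}]$ without changing their values. Lemma A.2 and Young's inequality give, on one event,

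$$
\begin{gathered}
|(P_n-E_\nu)(\omega_kg_k)|\le\tfrac14D_k+C\Delta,\qquad |(P_n-E_\nu)(\omega_kt_k)|\le\tfrac14\mathcal E_k+C\Delta,\\
|(P_{n,0}-d_0)g_k|\le\tfrac14\mathcal I_k+C\Delta.
\end{gathered}\tag{19}
$$

Let $u_k(x,y)=f_{k+1}(y)-f_k(x)$. Both $|u_k|$ and $|f_k-1|$ are at most $F$. Since $(a-b)^2\le4F(\sqrt a-\sqrt b)^2$ on $[0,F]$, (9) gives $E_\nu[v(f_k-1)^2]\le4FD_k$ and $E_\nu[vu_k^2]\le4F\mathcal E_k$. By (11),

$$
|(v\nu-\mu)(f_k-1)|\le\tfrac14D_k+C\Delta,\qquad |\{(v\nu-\mu)\otimes P_\pi\}(u_k)|\le\tfrac14\mathcal E_k+C\Delta. \tag{20}
$$

The identity $\Phi_k-D_k=(P_n-E_\nu)(\omega_kg_k)+(v\nu-\mu)(f_k-1)$ now proves (17).

Next, integrate $f_{k+1}-1$ against (15) and use (16). This gives

$$
\begin{aligned}
\Phi_{k+1}-\gamma\Phi_k\le{}&\gamma\{P_n(\omega_kt_k)-(\mu\otimes P_\pi)(u_k)\}\\
&+(1-\gamma)\{P_{n,0}g_{k+1}-d_0(f_{k+1}-1)\}+\sigma(f_{k+1}-1).
\end{aligned}
$$

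Because $vu_k=\omega_kt_k+\omega_k\psi(t_k)$, the first expression in braces equals

$$
-\mathcal E_k+(P_n-E_\nu)(\omega_kt_k)+\{(v\nu-\mu)\otimes P_\pi\}(u_k).
$$

The second equals $-\mathcal I_{k+1}+(P_{n,0}-d_0)g_{k+1}$. Applying (19) and (20) proves (18). ∎

### B.2 From energy to error

Write $\operatorname{Var}_\star$ for variance under $d_\star$.

**Lemma B.2 (Mixing along a sequence of functions).** Let $s_k:\mathcal X\to[0,\sqrt F]$ be measurable, and put $J_k=E\{s_{k+1}(Y_1)-s_k(Y_0)\}^2$. For every $m\ge1$,

$$
\max\big\{(1-\rho_m^2)\operatorname{Var}_\star s_k,\ \operatorname{Var}_\star s_k-2F\alpha_m\big\}\le m\sum_{j=0}^{m-1}J_{k+j}. \tag{21}
$$

For every probability density $v$ with respect to $\nu$,

$$
E_\nu[v(s_k-1)^2]\le16\operatorname{Var}_\star s_k+16F\,\mathrm{He}^2(v,d_\star)+2(E_\nu[vs_k^2]-1)^2. \tag{22}
$$

*Proof.* Telescoping, Cauchy–Schwarz and stationarity give

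$$
E\{s_{k+m}(Y_m)-s_k(Y_0)\}^2\le m\sum_{j=0}^{m-1}J_{k+j}.
$$

Let $x$ and $y$ be the standard deviations of $s_k$ and $s_{k+m}$ under $d_\star$. The left side is at least $x^2+y^2-2\rho_mxy\ge(1-\rho_m^2)x^2$. It is also at least $x^2-2F\alpha_m$. This proves (21).

Let $\|\cdot\|$ be the $L^2(v\nu)$ norm and put $\bar s=d_\star(s_k)$. Then $|\bar s-1|\le\|s_k-\bar s\|+|\|s_k\|-1|$, so

$$
\|s_k-1\|\le2\|s_k-\bar s\|+\big|\|s_k\|^2-1\big|.
$$

By (12), $\|s_k-\bar s\|^2\le2\operatorname{Var}_\star s_k+2F\,\mathrm{He}^2(v,d_\star)$. Squaring proves (22). ∎

The lemma is deterministic, so it applies to data-dependent functions, with $(Y_j)$ independent of the data.

### B.3 Proof of Theorem 3.1

Fix any deterministic $v\in\mathcal W$. Take $\mu=d_\star$, $\sigma=0$, $F=2e^{3R}$ and $\omega_k=\widehat\omega^{(k)}$.

*Step 1: admissibility.* Every $\omega\in\mathcal W$ has $E_\nu\omega^2\le B$. Lemma A.2 and $BL^2a_n\le c$ give, with probability at least $1-\delta/2$,

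$$
\sup_{\omega\in\mathcal W}|P_n\omega-1|\le C\sqrt{BL^2a_n}\le\tfrac12.
$$

Each iterate has the form $\omega/P_n\omega$ with $\omega\in\mathcal W$. Since $v\ge e^{-2R}$ and $B\le e^R$,

$$
\omega_k\le2B\le Fv,\qquad (E_\nu\omega_k-1)^2\le C\Delta. \tag{23}
$$

Also $\log\omega_k\in\overline{\mathcal H}$, because $|\log P_ne^h|\le R$.

Write $v=\omega_{h_v}$. By convexity, the objective in (3) has a nonnegative derivative at $\widehat h_{k+1}$ in the direction of $h_v$. This is (16) with $\widehat h_{k+1}-h_v$ in place of $g_{k+1}$. The two functions differ by a constant, which cancels because $P_n\omega_k=P_n\omega_{k+1}=1$. The sequence is therefore admissible. We now also work on the event of Lemma B.1 at level $\delta/2$.

*Step 2: one-step decrease.* Put $s_k=\sqrt{f_k}$ and $u(x,y)=s_{k+1}(y)-s_k(x)$. By (9),

$$
(v\nu\otimes P_\pi)(u^2)\le\mathcal E_k,\qquad (v\nu\otimes d_0)(u^2)\le2D_k+2\mathcal I_{k+1}.
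$$

Applying (12) to $v\nu\otimes P_\gamma$ and $d_\star\otimes P_\gamma$ gives

$$
J_k\le4\{\gamma\mathcal E_k+(1-\gamma)(D_k+\mathcal I_{k+1})\}+2\Delta.
$$

By (17), $\gamma\Phi_k\le\Phi_k-\frac12(1-\gamma)D_k+C\Delta$. Hence (18) implies

$$
\Phi_{k+1}\le\Phi_k-J_k/8+C\Delta. \tag{24}
$$

*Step 3: contraction over blocks.* Combining (17), (10), (22) and (23) gives a universal $C_1\ge1$ with

$$
\Phi_k\le C_1L(\operatorname{Var}_\star s_k+\Delta). \tag{25}
$$

Let $m$ attain the minimum in (2). Sum (24) over $m$ iterations and use (21) and (25). This yields

$$
\Phi_{k+m}\le(1-\theta)\Phi_k+Cm\Delta,\qquad \theta=\frac{1-\rho_m^2}{8C_1Lm}=\frac{m}{8C_1LH_{\rm eff}}\le\frac18.
$$

Iterate over $\lfloor K/m\rfloor$ blocks, and use (24) for the remaining iterations. Since $\Phi_0\le\frac32D_0+C\Delta$,

$$
\Phi_K\le Ce^{-K/(8C_1LH_{\rm eff})}D_0+CLH_{\rm eff}\Delta.
$$

If $\gamma\le e^{-1/(8C_1LH_{\rm eff})}$, then $(1-\gamma)^{-1}\le CLH_{\rm eff}$. In that case, iterating (18) directly gives the same bound with $\gamma^K$ in place of the exponential. In both cases, (17) gives $D_K\le C\kappa^KD_0+CLH_{\rm eff}\Delta$.

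By (10) and the triangle inequality, $D_0\le CL\{\mathrm{He}^2(1,d_\star)+\Delta\}$. Thus

$$
D_K\le CL\{\kappa^K\mathrm{He}^2(1,d_\star)+H_{\rm eff}\Delta\}. \tag{26}
$$

*Step 4: choice of comparator.* For (5), choose $v$ with $\mathrm{He}^2(v,d_\star)\le\varepsilon_{\rm He}+1/(Fn)$. Then use (26) and $\mathrm{He}^2(\omega_K,d_\star)\le2D_K+2\,\mathrm{He}^2(v,d_\star)$.

For the KL bound, choose $v$ with $D(v\|\omega_\star)\le\varepsilon_{\rm KL}+1/(Fn)$. Then combine (26), (13) and $\mathrm{He}^2(v,d_\star)\le D(v\|\omega_\star)$. Halving $\delta$ makes both bounds hold together. ∎

### B.4 Proof of Proposition 3.2

Inequalities (24) and (25) do not use $H_{\rm eff}$. The second bound in (21) gives

$$
\Phi_{k+m}\le(1-\theta)\Phi_k+Cm\Delta+F\alpha_m/m,\qquad \theta=\frac1{8C_1Lm}.
$$

Iterating as before gives $D_K\le Ce^{-cK/(Lm^2)}D_0+CL(m^2\Delta+F\alpha_m)$. Use $D_0\le CL(1+\Delta)$ and finish as in Step 4. ∎

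## C Proof of the lower bound

The MDPs below have one action. Set $m=2\lfloor\sqrt{\bar H}/4\rfloor$. Then $m\ge8$ is even, $m^2\ge\bar H/16$, $2m\le T$, and $m^2(1-\gamma)\le1/4$. Put

$$
b=\frac{\bar B}2,\qquad \eta^2=\min\Big\{\frac1{m^2},\ \max\Big(\frac{bp}{20n},\frac\varepsilon5\Big)\Big\}.
$$

It suffices to prove a lower bound of $c(m\eta)^2$.

### C.1 A chain with directions

The *visible* states are a hub $o$ and the pairs $(i,z)$, where $i\in\{1,\dots,p\}$ is an arm and $z\in\{1,\dots,m\}$ is a level. Each pair also carries a direction, up or down. For $\theta\in\{0,1\}^p$, the chain starts at $o$ and moves as follows.

- From $o$, it stays with probability $1-1/(4m)$. Otherwise it enters level 1 of a uniformly chosen arm.
- From an up state, it moves one level higher.
- From a down state, it moves one level lower and remains down. Level 0 is the hub.
- On entering $(i,z)$ from below, its direction is down with probability $\eta\theta_i$ if $z<m$, and with probability one if $z=m$.

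From any state, the chain reaches $o$ in fewer than $2m$ steps. It then stays there until time $2m$ with probability at least $1/2$. Its mixing time is therefore at most $2m$.

Let $d_\theta$ be the visible marginal of its occupancy. Fix an arm and put $a=\eta\theta_i$. By the invariance equations, the mass entering level $z$ from below is

$$
A_z=d_\theta(o)\,\frac{\gamma^z(1-a)^{z-1}}{4mp}.
$$

For $z<m$, the up state has mass $(1-a)A_z$. The down state has mass $q_z(a)A_z$, where $q_m=1$ and $q_z=a+\gamma^2(1-a)q_{z+1}$.

The solution is $q_z(a)=E\gamma^{2\min(G,m-z)}$, where $G$ counts the failures before the first success in independent trials with success probability $a$. Since $1-\gamma^{2m}\le1/(2m)$ and $\Pr(G<m)\le ma$,

$$
\tfrac{15}{16}\le q_z(a)\le1,\qquad 0\le q_z(\eta)-q_z(0)\le\eta/2. \tag{27}
$$

For $z<m$, the fraction of the mass at level $z$ that points up is

$$
\beta_z(a)=\frac{1-a}{1-a+q_z(a)}\in\Big[\frac13,\frac23\Big].
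$$

Set $\beta_m=0$. By (27), $|\beta_z(\eta)-\beta_z(0)|\le\eta$. The KL divergence between the two corresponding Bernoulli laws is thus at most $5\eta^2$, in either order.

Write $d_\theta(i,z)=d_\theta(o)w_z(\eta\theta_i)/p$, where

$$
w_z(a)=\frac{\gamma^z(1-a)^{z-1}}{4m}\big\{q_z(a)+(1-a)\mathbf 1_{z<m}\big\}.
$$

Then $1/(5m)\le w_z(0)\le1/(2m)$. By (27), the function $\phi_z=\log\{w_z(\eta)/w_z(0)\}$ equals $(z-1)\log(1-\eta)$ plus a number in $[-\eta,0]$. Therefore

$$
-2\le\phi_z\le0,\qquad \phi_z-\phi_{z+m/2}\ge m\eta/4\quad\text{for }z\le m/2. \tag{28}
$$

In particular, $d_\theta(o)\ge2/3$ and $d_\theta(i,z)\ge c/(mp)$.

Suppose that $\theta_i\ne\theta_i'$. On arm $i$, we have $\log(d_\theta/d_{\theta'})=s\pm\phi_z$ for a constant $s$. By (28), the squares of this quantity at levels $z$ and $z+m/2$ sum to at least $(m\eta)^2/32$. Using $(\sqrt x-\sqrt y)^2\ge\frac14\min(x,y)\log^2(x/y)$ and summing gives

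$$
\mathrm{He}^2(d_\theta,d_{\theta'})\ge c(m\eta)^2\,\frac{\|\theta-\theta'\|_1}{p}. \tag{29}
$$

Thus the direction fractions change by order $\eta$, while the occupancy changes by order $m\eta$.

### C.2 Hiding the directions

Let $N=16n^2$. A full state is $(y,j,u)$, where $y$ is visible, $j\in\{1,\dots,N\}$ and $u\in[0,1)$. Under both $\nu$ and $d_0$, the pair $(j,u)$ is uniform and independent of $y$. Under $d_0$ we have $y=o$. The visible marginal of $\nu$ is $\nu(i,z)=w_z(0)/(bp)$, with the remaining mass $\nu(o)\ge3/4$ on the hub.

Let $\mathcal H$ consist of the centered versions of

$$
h_\lambda(o)=0,\qquad h_\lambda(i,z)=\lambda_0\log\{b\nu(o)\}+\lambda_i\phi_z,\qquad \lambda\in[0,1]^{p+1}.
$$

Since $-2\le h_\lambda\le\log b$ and $E_\nu e^{h_\lambda}\ge\nu(o)$, property 1 holds. The choice $\lambda=(1,\theta)$ gives the ratio $\omega_\theta(y)=d_\theta(y)/\nu(y)$.

An instance is specified by $\theta$, a key $\xi\in[0,1)^N$, and thresholds $\beta(i,z)$. The thresholds lie in $(0,1)$ for $z<m$ and equal zero for $z=m$. The state $((i,z),j,u)$ points up when

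$$
\zeta:=(u+\xi_j)\bmod1<\beta(i,z).
$$

A transition first draws the next visible state and direction as in Section C.1. It then draws $(j,u)$ uniformly among the values with that direction, or uniformly at the hub. The mixing time is still at most $2m\le T$. The occupancy has visible marginal $d_\theta$, and $(j,u)$ is uniform given the visible state and the direction. Consequently,

$$
D(\omega_\theta\|\omega_\star)=\sum_{i,\,z<m}d_\theta(i,z)\,\mathrm{KL}\big\{\mathrm{Ber}(\beta(i,z))\,\big\|\,\mathrm{Ber}(\beta_z(\eta\theta_i))\big\}. \tag{30}
$$

Now draw the key uniformly. For the $2n$ states in the transition sample, the joint law of the variables $(y,j,\zeta)$ does not depend on $\xi$. The indices $j$ are i.i.d. uniform and independent of all the pairs $(y,\zeta)$. They are distinct with probability at least $1-2n^2/N=7/8$. On this event, the observed values $u=(\zeta-\xi_j)\bmod1$ are i.i.d. uniform and independent of all the variables $(y,j,\zeta)$.

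After averaging over the key, the sample is therefore within total variation $1/8$ of an experiment that reveals only the visible transitions and independent noise. A visible transition from $(i,z)$ goes up with probability $\beta(i,z)$ and down otherwise. Visible transitions from the hub, and the initial sample, have the same law in all instances.

### C.3 Proof of Theorem 3.3

Given an estimator, let $\widehat d$ be the visible marginal of $\widehat\omega\nu$. Let $\widehat\theta$ minimize $\mathrm{He}(\widehat d,d_\theta)$ over the values of $\theta$ in use. Marginalization does not increase Hellinger distance, so

$$
\mathrm{He}(d_{\widehat\theta},d_\theta)\le2\,\mathrm{He}(\widehat\omega,d_\star). \tag{31}
$$

By the definition of $\eta$, at least one of the following cases applies.

*Case 1: $\eta^2\le bp/(20n)$.* Use all $\theta$ and all keys, with thresholds $\beta(i,z)=\beta_z(\eta\theta_i)$. By (30), every instance is realizable.

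Each arm has $\nu$-mass at most $1/(2bp)$. If $\theta$ and $\theta'$ differ in one coordinate, their visible samples have KL divergence at most $5n\eta^2/(2bp)\le1/8$. Pinsker's inequality bounds their total variation by $1/4$. The key-averaged laws of the full data are thus within $1/2$.

We conclude by Assouad's argument. For uniform $\theta$ and $\xi$, each coordinate of $\widehat\theta$ is wrong with probability at least $1/4$. Hence $\|\widehat\theta-\theta\|_1\ge p/8$ with probability at least $1/8$. The same holds for some fixed instance, and (29) and (31) give the bound.

*Case 2: $\eta^2\le\varepsilon/5$.* Use $\theta\in\{\mathbf0,\mathbf1\}$ and all keys, with thresholds $\beta(i,z)=\beta_z(0)$ for both values of $\theta$. By (30), $\varepsilon_{\rm KL}\le5\eta^2\le\varepsilon$.

The visible samples have identical laws, so the key-averaged laws of the full data are within total variation $1/4$. Some instance therefore has $\widehat\theta\ne\theta$ with probability at least $3/8$. Again (29) and (31) give the bound.

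*Policy values.* Take $p=1$ and $r=\mathbf 1_{y=o}$. The value is $d_\theta(o)=\{1+\sum_zw_z(\eta\theta)\}^{-1}$. By (28),

$$
\sum_z\{w_z(0)-w_z(\eta)\}\ge\frac m2\cdot\frac1{5m}\,(1-e^{-m\eta/4})\ge c\,m\eta.
$$

The two possible values thus differ by at least $cm\eta$. In both cases, the two key-averaged data laws are within total variation $1/2$. Every value estimator therefore errs by at least half of this gap, with probability at least $1/4$, in some instance. ∎

## D Proofs for value estimation, selection and clipping

### D.1 Proof of Corollary 4.1

Let $\mathcal B$ denote the right side of (5). The absolute error is at most $2$, so we may assume $\mathcal B\le1$. Inequality (11) with $p=d_\star$ gives $|E_\nu(\widehat\omega^{(K)}r)-V_\pi(r)|\le3\sqrt{\mathcal B}$.

By Step 1 of Section B.3, $\widehat\omega^{(K)}\le2B$ and $E_\nu(\widehat\omega^{(K)})^2\le4B$. One more application of Lemma A.2 gives

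$$
|(P_n-E_\nu)(\widehat\omega^{(K)}r)|\le C\sqrt{BL^2a_n}\le C\sqrt{\mathcal B}.\qquad∎
$$

### D.2 Proof of Theorem 4.2

Write $\omega_a=\omega_{h_a}$, and let $v=\omega_{a_0}$ attain $\varepsilon_{\rm He}$. Put $F=e^{3R}$ and $\Delta=F\varepsilon_{\rm He}+b_n$. Let $S'_{ab}=(P_n\omega_a)S_{ab}$, which is the score (7) computed with $\omega_a$. Expectations below are over $(X,\widetilde X)\sim\nu\otimes P_\gamma$.

Since $|t_{ab}|\le4R$, each summand of $S'_{ab}$ is at most $\frac32\omega_a|t_{ab}|\le6BL$ in absolute value. Bernstein's inequality and a union bound give, with probability at least $1-\delta$, for all $a$ and $b$,

$$
(P_n\omega_a-1)^2\le Cb_n\le\tfrac14,\qquad |S'_{ab}-ES'_{ab}|\le\frac{E[\omega_at_{ab}^2]}{16L}+Cb_n.
$$

By invariance, $t_{a_0b}$ has mean zero under $d_\star\otimes P_\gamma$. Thus (11) gives

$$
|E[vt_{a_0b}]|\le\frac{E[vt_{a_0b}^2]}{16L}+20L\varepsilon_{\rm He}.
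$$

As $L\le F$, we obtain $S'_{a_0b}\le C\Delta$ for every $b$. The definition of $\widehat a$ and the bounds on $P_n\omega_a$ then imply $S'_{\widehat aa_0}\le C\Delta$.

For any $a$, put $f=\omega_a/v\le F$, $t=t_{aa_0}$ and $\mathcal E=E[\omega_a\psi(t)]$. Invariance and (11), used as in (20), give

$$
-E[\omega_at]=\mathcal E-E[v(X)\{f(\widetilde X)-f(X)\}]\ge\tfrac78\mathcal E-C\Delta.
$$

By (9), $E[\omega_at^2]\le4L\mathcal E$. The penalty and the deviation together therefore cost at most $\frac34\mathcal E+Cb_n$, so $S'_{aa_0}\ge\mathcal E/8-C\Delta$. It follows that $\mathcal E\le C\Delta$ for $a=\widehat a$.

Apply Lemma B.2 to the constant sequence $s_k=\sqrt f$. By (9) and (12), $J_k\le2\mathcal E+2F\varepsilon_{\rm He}\le C\Delta$. Then (21) gives $\operatorname{Var}_\star\sqrt f\le CH_{\rm eff}\Delta$, and (22) gives $\mathrm{He}^2(\omega_{\widehat a},v)\le CH_{\rm eff}\Delta$. Finally, $\mathrm{He}^2(\widehat\omega_{\widehat a},\omega_{\widehat a})\le Cb_n$, and the triangle inequality completes the proof. ∎

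### D.3 Proof of Theorem 5.1

Take $\mu=\omega_\tau\nu$, $B=\tau_u$ and $F=\tau_u/\tau_\ell$. Identity (15) holds by the definition of $\sigma$. Choose $v=e^{h_v}$ within $1/(Fn)$ of the infimum defining $\varepsilon_\tau$.

The first-order condition for (8) in the direction of $h_v$ is exactly (16), so the iterates are admissible. They are bounded by $\tau_u$ everywhere, including on the support of $\sigma$. Hence

$$
\sigma(f_{k+1}-1)\le\sigma(\tau_u/v-1)\le F\,\sigma(1-v/\tau_u).
$$

With $\Delta'=F\varepsilon_\tau+\tau_uL^2a_n$, inequality (18) gives $\Phi_{k+1}\le\gamma\Phi_k+C\Delta'$. Iterating and using (17),

$$
D_K\le3\gamma^KD_0+\frac{C\Delta'}{1-\gamma}.
$$

Since $\omega_\tau\nu$ has mass at most one and $L\le F$, (10) gives $D_0\le CL\{1+\mathrm{He}^2(v,\omega_\tau)\}\le CL+C\Delta'$. The theorem follows from $\mathrm{He}^2(\widehat\omega^{(K)},\omega_\tau)\le2D_K+2\,\mathrm{He}^2(v,\omega_\tau)$. ∎
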